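\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oD}{\overline{D}}
\newcommand{\ochi}{\overline{\chi}^{2}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}
\newcommand{\cout}{\chi_{\mathrm{out}}}
\newcommand{\mbf}{\mathbf}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Optimal Linear Bounds between Petz Contraction Coefficients and a Transition at Order $-1/\sqrt{2}$}
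\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
George, Zheng, and Bansal bounded the input-dependent contraction coefficient of a Petz $f$-divergence by $O(1/\lambda)$ times that of the Petz $\chi^2$-divergence. Here $\lambda>0$ is the least eigenvalue of the reference state, and $f$ is operator convex with $f(0)<\infty$. We study the best possible factor in finite dimensions. For a full rank state with least eigenvalues $\lambda_1\le\lambda_2$, the best factor valid for all operator convex $f$ is exactly $(1-\lambda_1)/(\lambda_1\lambda_2)$, whereas $O(1/\lambda)$ suffices for classical channels. For R\'enyi's information gain of order $\alpha\in[-1,2]$, $\alpha\ne-1/\sqrt2$, we determine the worst-case factor up to constants depending on $\alpha$. It has order $1/\lambda$ for $-1/\sqrt2<\alpha<1$, but the larger order $\lambda^{-(1-2\alpha+1/\alpha)}$ for $\alpha<-1/\sqrt2$. At the threshold our bounds differ by a logarithm. A qutrit-to-qubit channel realizes the faster growth. For channels that fix the reference state, we show that the transition does not occur.
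\end{abstract}

\section{Introduction}
Noise makes states harder to tell apart, and a contraction coefficient records by how much. Its value depends on the divergence used to compare the states, so a single channel has a whole family of such coefficients. For most of them no efficient algorithm is known. The $\chi^2$-divergence is an exception, as its coefficient at a fixed reference state is the solution of an eigenvalue problem, both classically and in quantum theory \cite{MZ,GT}. It is therefore useful to know how well this one number controls the others.

For classical channels, Makur and Zheng \cite{MZ} bounded many $f$-divergence coefficients by a multiple of the $\chi^2$ coefficient. The multiple is inversely proportional to the least reference probability. George, Zheng, and Bansal \cite{GZB} enlarged the class of $f$ and carried the result over to Petz $f$-divergences. For operator convex $f$ with $f(0)<\infty$, the bound of \cite[Lemma 71]{GZB} has the form
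\begin{equation}\label{eq:GZB}
\eta_f(\cE,\sigma)\le\frac{C_f}{\lambda_{\min}(\sigma)}\,\eta_{\ochi}(\cE,\sigma).
\end{equation}
The condition $f(0)<\infty$ excludes the reverse relative entropy, the Neyman $\chi^2$-divergence, and the power divergences between them. Classically the condition can be dropped (Proposition~\ref{prop:classical}), so one might expect the same for quantum channels. We ask two questions:
\begin{enumerate}
\item What is the smallest factor that can stand in \eqref{eq:GZB}?
\item Do quantum channels ever need a factor of larger order than classical channels?
\end{enumerate}
The answer to the second is yes, so \eqref{eq:GZB} does not extend to all operator convex $f$. Within the power divergences it does extend beyond $f(0)<\infty$, and we locate the order at which it stops.

\paragraph{Summary of Results}
All systems are finite dimensional and all reference states have full rank.
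\begin{enumerate}
\item In Section~\ref{sec:universal} we find, for each reference state, the least factor that works for all channels and all operator convex $f$. It is $(1-\lambda_1)/(\lambda_1\lambda_2)$, where $\lambda_1\le\lambda_2$ are the two least eigenvalues (Theorem~\ref{thm:universal}).
\item In Section~\ref{sec:renyi} we prove our main result (Theorem~\ref{thm:main}). It gives the growth of the worst-case factor over $\sigma\ge\lambda I$ for R\'enyi's information gain of each order $\alpha\in[-1,2]$. The exponent of $1/\lambda$ leaves its classical value at $\alpha=-1/\sqrt2$ and rises continuously to $2$ at $\alpha=-1$. At the threshold itself a factor $\ln(1/\lambda)$ is left undetermined.
\item In Section~\ref{sec:markov} we turn to quantum Markov chains. If the channel fixes the reference state, the classical growth rate is the optimal one at every order $\alpha\in[-1,2]$ (Theorem~\ref{thm:markov}).
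\end{enumerate}
Table~\ref{tab:main} collects the growth rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
Order & Classical channels, or channels fixing $\sigma$ & All quantum channels\\
\hline
$1<\alpha\le2$ & $\lambda^{\alpha-2}$ & $\lambda^{\alpha-2}$\\
$\alpha=1$ & $\lambda^{-1}/\ln(1/\lambda)$ & $\lambda^{-1}/\ln(1/\lambda)$\\
$-1/\sqrt2<\alpha<1$ & $\lambda^{-1}$ & $\lambda^{-1}$\\
$\alpha=-1/\sqrt2$ & $\lambda^{-1}$ & between $\lambda^{-1}$ and $\lambda^{-1}\ln(1/\lambda)$\\
$-1\le\alpha<-1/\sqrt2$ & $\lambda^{-1}$ & $\lambda^{-(1-2\alpha+1/\alpha)}$
\end{tabular}
\vspace{1em}
\caption{The supremum of $\eta_{f_\alpha}/\eta_{\ochi}$ over $\sigma\ge\lambda I$, for $\lambda\le1/3$, up to constants depending on $\alpha$}
\label{tab:main}
\end{table}

\subsection{Relation to Previous Work}
\begin{enumerate}
\item \textit{Linear Bounds:} The closest results are those of \cite{MZ} and \cite{GZB}, the latter using an inequality of Raginsky \cite{Rag}. Analogues for classical R\'enyi divergences are given in \cite{VEG}. The method of \cite{MZ,GZB} is to compare the input and the output divergence separately with $\chi^2$. Our upper bound for $f(0)<\infty$ is the same argument with a sharper scalar estimate. When $f(0)=\infty$, the output divergence is not bounded by any multiple of $\chi^2$, and this case is the main subject of the present work.
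\item \textit{Comparison of Quantum Contraction Coefficients:} Coefficients that coincide classically can differ for quantum channels; see Lesniewski and Ruskai \cite{LR} and Hiai and Ruskai \cite{HR}. Iyer, Wu, Belzig, and Smith \cite{IWBS} gave primitive channels whose coefficients for different Riemannian metrics are arbitrarily far apart. Gao and Rouz\'e \cite{GR} compared the relative entropy coefficient with that of the Bogoliubov--Kubo--Mori metric. To our knowledge, neither the exact factor in Theorem~\ref{thm:universal} nor the transition in Theorem~\ref{thm:main} has appeared before.
\item \textit{Quantum Markov Chains:} The contraction rate bound of \cite{GZB} was extended to other divergences and other $\chi^2$-divergences by George and Tomamichel \cite{GT} and by Tan, Tomamichel, and George \cite{TTG}. The proof in \cite{TTG} gives a linear bound for sufficiently high powers of a primitive channel, with a prefactor depending on the fixed point. Theorem~\ref{thm:markov} concerns only the Petz $\chi^2$-divergence, but it holds for every power and its prefactor has the optimal order.
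\item \textit{Tools:} We use Matsumoto's reverse test \cite{Mat}. For the single order $\alpha=0$ we also use Frenkel's integral formula \cite{Fre}, in the form given by Hirche and Tomamichel \cite{HT}.
\end{enumerate}

\section{Notation and Background}
A channel $\cE$ is a completely positive, trace-preserving map, and $\cE^*$ is its adjoint. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Distributions are identified with diagonal states. A classical channel $W$ is identified with the quantum channel that first dephases and then applies $W$.

Let $\cF$ be the set of non-affine operator convex functions on $(0,\infty)$ with $f(1)=f'(1)=0$. The condition $f'(1)=0$ costs nothing, since adding a multiple of $t-1$ to $f$ does not change the divergence of two states. Each $f\in\cF$ is non-negative. We set $f(0):=f(0^+)$ and
\[
k(t):=\frac{f(t)}{(t-1)^2},\qquad k(1):=\frac{f''(1)}{2}.
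\]
The constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $f$. In particular they do not depend on any dimension.

\begin{definition}
Let $\rho=\sum_xp_x\kb{e_x}{e_x}$ and $\sigma=\sum_yq_y\kb{g_y}{g_y}>0$ be spectral decompositions of two states. The Petz $f$-divergence is
\begin{equation}\label{eq:petz}
\oD_f(\rho\|\sigma):=\sum_{x,y}q_y\,f(p_x/q_y)\,|\langle e_x|g_y\rangle|^2 .
\end{equation}
The choice $f(t)=(t-1)^2$ gives $\ochi(\rho\|\sigma)=\Tr[\sigma^{-1}(\rho-\sigma)^2]$. The input-dependent contraction coefficient is
\[
\eta_f(\cE,\sigma):=\sup_{\rho\,:\,0<\oD_f(\rho\|\sigma)<\infty}\frac{\oD_f(\cE(\rho)\|\cE(\sigma))}{\oD_f(\rho\|\sigma)} .
\]
\end{definition}
When $\sigma>0$, every output of $\cE$ is supported within the support of $\cE(\sigma)$. We always restrict the output space to that support, so $\cE(\sigma)>0$. On distributions, \eqref{eq:petz} is the classical divergence $D_f$.

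\begin{fact}[\cite{Petz,LR,HM}]\label{fact:basic}
Let $f\in\cF$.
\begin{enumerate}
\item (\textit{Data processing}) $\oD_f(\cE(\rho)\|\cE(\sigma))\le\oD_f(\rho\|\sigma)$ for every channel $\cE$.
\item (\textit{Integral representation}) $k(t)=c+\int_{[0,\infty)}(t+u)^{-1}\,d\nu(u)$ for some $c\ge0$ and positive measure $\nu$. In particular $k$ is positive and non-increasing.
\end{enumerate}
\end{fact}
Data processing under dephasing shows that, for a classical channel and a diagonal reference state, $\eta_f$ equals the classical contraction coefficient.

\begin{definition}
For $f\in\cF$ and $0<\lambda\le1/3$, let $K_f(\lambda)$ be the least $K$ such that $\eta_f(\cE,\sigma)\le K\,\eta_{\ochi}(\cE,\sigma)$ for all channels $\cE$ and all states $\sigma\ge\lambda I$, in all finite dimensions.
\end{definition}

As in \cite{GZB}, R\'enyi's information gain of order $\alpha$ is the divergence generated by
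\[
f_\alpha(t):=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad f_1(t):=t\ln t-t+1,\qquad f_0(t):=-\ln t+t-1 .
\]
It belongs to $\cF$ exactly when $\alpha\in[-1,2]$, and $f_\alpha(0)<\infty$ exactly when $\alpha>0$. Orders $1$, $0$ and $-1$ give the relative entropy $D(\rho\|\sigma)$, its reverse $D(\sigma\|\rho)$, and $\frac12\ochi(\sigma\|\rho)$. For $\beta\in(0,1]$,
\[
\oD_{f_{-\beta}}(\rho\|\sigma)=\frac{\Tr[\sigma^{1+\beta}\rho^{-\beta}]-1}{\beta(1+\beta)} .
\]
Negative orders thus correspond to Petz--R\'enyi orders in $(1,2]$, with the fixed state in the first argument.

\section{Divergence Inequalities}\label{sec:ineq}
This section gathers the estimates used later. We begin with those that do not involve a channel.

\begin{lemma}\label{lem:compare}
Let $f\in\cF$, and let $\rho$ and $\sigma>0$ be states.
\begin{enumerate}
\item If $\sigma\ge\lambda I$ with $\lambda>0$, then $\oD_f(\rho\|\sigma)\ge k(1/\lambda)\,\ochi(\rho\|\sigma)$.
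\item Suppose $\rho\ge m\sigma$ with $m\ge0$. There are distributions $\mbf p\ge m\mbf q$ with $\chi^2(\mbf p\|\mbf q)=\ochi(\rho\|\sigma)$, and a channel taking $\mbf p$ to $\rho$ and $\mbf q$ to $\sigma$. Consequently $\oD_f(\rho\|\sigma)\le k(m)\,\ochi(\rho\|\sigma)$.
\item For Hermitian $\Delta$ and arbitrary $X$,
\begin{equation}\label{eq:CS}
|\Tr[\Delta X]|^2\le\Tr[\sigma^{-1}\Delta^2]\,\min\{\Tr[\sigma XX^*],\Tr[\sigma X^*X]\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because every ratio in \eqref{eq:petz} is at most $1/\lambda$ and $k$ is non-increasing.

Item 2 is Matsumoto's construction \cite{Mat}. Write $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_it_iE_i$ with spectral projections $E_i$, so that $t_i\ge m$. Put $q_i=\Tr[\sigma E_i]$ and $p_i=t_iq_i$, and let the channel prepare $\sigma^{1/2}E_i\sigma^{1/2}/q_i$ on input $i$. Then
\[
\chi^2(\mbf p\|\mbf q)=\Tr[\sigma(\sigma^{-1/2}\rho\sigma^{-1/2}-I)^2]=\ochi(\rho\|\sigma),
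\]
and data processing gives $\oD_f(\rho\|\sigma)\le D_f(\mbf p\|\mbf q)\le k(m)\chi^2(\mbf p\|\mbf q)$.

For Item 3, apply Cauchy--Schwarz to $\Tr[(\Delta\sigma^{-1/2})(\sigma^{1/2}X)]$. The left side of \eqref{eq:CS} is unchanged when $X$ is replaced by $X^*$, which gives the other term in the minimum.
\end{proof}

The next lemma bounds a divergence of negative order from below using a test operator that need not be Hermitian.

\begin{lemma}\label{lem:test}
Let $f=f_{-\beta}$ with $\beta\in(0,1]$. For states $\rho,\sigma>0$ and any operator $Y$,
\[
|\Tr[(\sigma-\rho)Y]|^2\lesssim\oD_f(\rho\|\sigma)\,\Tr[\rho YY^*]^{\beta}\,\|Y\|^{2-2\beta}.
\]
\end{lemma}
\begin{proof}
Put $Y_{xy}=\me{e_x}{Y}{g_y}$, so that $\Tr[(\sigma-\rho)Y]=\sum_{x,y}(q_y-p_x)\langle g_y|e_x\rangle Y_{xy}$. By Cauchy--Schwarz,
\[
|\Tr[(\sigma-\rho)Y]|^2\le\oD_f(\rho\|\sigma)\sum_{x,y}\frac{q_y|Y_{xy}|^2}{k(p_x/q_y)} .
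\]
The function $k$ is continuous and positive, of order $t^{-\beta}$ near $0$ and of order $t^{-1}$ near infinity. Hence $1/k(t)\lesssim t^\beta+t$. By H\"older's inequality the last sum is at most a constant times
\[
\Tr[\rho YY^*]^\beta\,\Tr[\sigma Y^*Y]^{1-\beta}+\Tr[\rho YY^*].
\]
Both traces are at most $\|Y\|^2$, which gives the claim.
\end{proof}

We now fix notation for the rest of the paper. Given $f\in\cF$, a channel $\cE$, a state $\sigma\ge\lambda I$ with $0<\lambda\le1/3$, and a state $\rho$ with $0<\oD_f(\rho\|\sigma)<\infty$, write
\begin{gather*}
\rho':=\cE(\rho),\qquad\sigma':=\cE(\sigma),\qquad\eta:=\eta_{\ochi}(\cE,\sigma),\qquad R:=\eta/\lambda,\qquad M:=1/\lambda-1,\\
\Din:=\oD_f(\rho\|\sigma),\qquad\Dout:=\oD_f(\rho'\|\sigma'),\qquad\cout:=\ochi(\rho'\|\sigma').
\end{gather*}
If $\eta=0$ the channel is constant and all our upper bounds are trivial, so we assume $\eta>0$. Convexity gives $f(1/\lambda)/M\ge f(3)/2$, and therefore $1/k(1/\lambda)\lesssim1/\lambda$. By Item 1 of Lemma~\ref{lem:compare},
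\begin{equation}\label{eq:chiout}
\cout\le\frac{\eta}{k(1/\lambda)}\,\Din\lesssim R\,\Din .
\end{equation}

\begin{lemma}\label{lem:radius}
For every input state $\omega$ and every operator $X$ on the output space,
\begin{equation}\label{eq:radius}
|\Tr[\omega\,\cE^*(X)]-\Tr[\sigma'X]|^2\le R\,\min\{\Tr[\sigma'XX^*],\Tr[\sigma'X^*X]\}.
\end{equation}
If $P$ is a projection and $s=\Tr[\sigma'P]$, then
\begin{equation}\label{eq:proj}
\|\cE^*(P)\|\le\min\{s+\sqrt{Rs},\ s/\lambda\}.
\end{equation}
If in addition $\Tr[\rho'P]\le s/2$, then $s\le4R$ and $\|\cE^*(P)\|\le3\sqrt{Rs}\le6R$.
\end{lemma}
\begin{proof}
We have $\ochi(\omega\|\sigma)=\Tr[\sigma^{-1}\omega^2]-1\le1/\lambda$. Thus $\ochi(\cE(\omega)\|\sigma')\le R$, and \eqref{eq:radius} follows from \eqref{eq:CS}. Taking $X=P$ and maximizing over $\omega$ gives the first bound in \eqref{eq:proj}. The second follows from $s=\Tr[\sigma\cE^*(P)]\ge\lambda\|\cE^*(P)\|$. Under the additional assumption, $\omega=\rho$ gives $s^2/4\le Rs$. Hence $s\le4R$ and $s\le2\sqrt{Rs}$.
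\end{proof}

\section{Linear Bounds for Operator Convex Functions}\label{sec:universal}
We first treat the two settings in which a factor $O(1/\lambda)$ is easy to obtain. We then introduce the channels that force a larger factor and use them to find the exact universal constant.

\subsection{Finite $f(0)$ and Classical Channels}

\begin{proposition}\label{prop:finite}
For $f\in\cF$ with $f(0)<\infty$,
\[
\frac{M^2f(0)}{f(1/\lambda)+Mf(0)}\le K_f(\lambda)\le\frac{M^2f(0)}{f(1/\lambda)} .
\]
For $f\in\cF$ with $f(0)=\infty$, $K_f(\lambda)\ge M$. Both lower bounds are witnessed by an irreducible, aperiodic Markov chain on three states, with its stationary distribution as the reference state.
\end{proposition}
\begin{proof}
The upper bound follows from $\Dout\le k(0)\cout$ and \eqref{eq:chiout}.

For the lower bounds, let $\pi=(\lambda,\lambda,1-2\lambda)$, $u=(1,-1/M,-1/M)$ and $v=(-1/M,1,-1/M)$. Under $\pi$, both $u$ and $v$ have mean zero and variance $1/M$. Hence $W(y|x):=\pi(y)(1-u(x)v(y))$ is a channel that fixes $\pi$. Its only zero entry is $W(2|1)$, so it is irreducible and aperiodic. By Cauchy--Schwarz,
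\[
\chi^2(W\mbf p\|\pi)=\frac{(\mathbb E_{\mbf p}u)^2}{M}\le\frac{\chi^2(\mbf p\|\pi)}{M^2},
\]
so $\eta\le M^{-2}$. For $t\in(0,1)$ take $\mbf p=t\pi+(1-t)(1,0,0)$. The output likelihood ratio at $y=2$ is $t$, so $\Dout\ge\lambda f(t)$. Also $\Din\le\lambda f(1/\lambda)+(1-\lambda)f(t)$. Therefore $\eta_f/\eta\ge M^2f(t)/(f(1/\lambda)+Mf(t))$. Let $t\downarrow0$.
\end{proof}

Since $f(1/\lambda)\gtrsim M$, the two bounds have the same order when $f(0)<\infty$. For the relative entropy they give $K_{f_1}(\lambda)\sim1/(\lambda\ln(1/\lambda))$ as $\lambda\downarrow0$, compared with the factor $2/\lambda$ in \cite{GZB}.

\begin{proposition}\label{prop:classical}
For every $f\in\cF$, classical channel $W$, and distribution $\mbf q$ with all entries at least $\lambda$, we have $\eta_f(W,\mbf q)\lesssim\lambda^{-1}\eta_{\chi^2}(W,\mbf q)$.
\end{proposition}
\begin{proof}
Let $\mbf p'=W\mbf p$, $\mbf q'=W\mbf q$ and $S=\{y:p'(y)\le q'(y)/2\}$. By Lemma~\ref{lem:radius}, $W(S|x)\le6R$ for all $x$. Jensen's inequality then gives
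\[
\sum_{y\in S}q'(y)f\Big(\frac{p'(y)}{q'(y)}\Big)\le\sum_xW(S|x)\,q(x)f\Big(\frac{p(x)}{q(x)}\Big)\le6R\,\Din .
\]
The outputs outside $S$ contribute at most $k(1/2)\cout$, to which \eqref{eq:chiout} applies.
\end{proof}

\subsection{The Optimal Universal Constant}

\begin{example}\label{ex:channel}
Let $\sigma=\sum_{x=1}^d\lambda_x\kb{g_x}{g_x}$ with $0<\lambda_1\le\dots\le\lambda_d$ and $d\ge2$. For $\zeta,\mu\in(0,1)$, put $\ket\phi=\sqrt{1-\zeta^2}\,\ket0+\zeta\ket1$ and define the qubit states
\[
\omega_1=\kb\phi\phi,\qquad\omega_2=(1-\mu)\kb00+\mu\kb11,\qquad\omega_x=\kb00\quad(x\ge3).
\]
Let $\cE_{\zeta,\mu}(X):=\sum_x\me{g_x}{X}{g_x}\,\omega_x$. One rare input rotates the output slightly and another mixes it slightly.

We record three facts about $\cE=\cE_{\zeta,\mu}$. Let $\rho$ have diagonal $\mbf p$ in the basis $(g_x)$, and put $c_0=1-p_1-\mu p_2$. First, $\cE(\rho)=p_1\kb\phi\phi+c_0\kb00+\mu p_2\kb11$, so
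\begin{equation}\label{eq:det}
\det\cE(\rho)=\zeta^2p_1c_0+\mu p_2\big(c_0+(1-\zeta^2)p_1\big).
\end{equation}
Second, $\cE(\rho)-\cE(\sigma)=\sum_{x=1}^2(p_x-\lambda_x)(\omega_x-\kb00)$, and the two operators in parentheses have norms $\zeta$ and $\mu$. Third, a traceless Hermitian $2\times2$ matrix squares to a multiple of $I$, so for qubit states $\omega$ and $\tilde\omega>0$,
\begin{equation}\label{eq:qubit}
\ochi(\omega\|\tilde\omega)=\|\omega-\tilde\omega\|^2/\det\tilde\omega .
\end{equation}
Applying \eqref{eq:CS} with $X=\kb{g_x}{g_x}-\lambda_xI$ gives $(p_x-\lambda_x)^2\le\lambda_x(1-\lambda_x)\ochi(\rho\|\sigma)$. It follows that
\begin{equation}\label{eq:etaex}
0<\eta_{\ochi}(\cE,\sigma)\le\frac{\big(\zeta\sqrt{\lambda_1(1-\lambda_1)}+\mu\sqrt{\lambda_2}\big)^2}{\det\cE(\sigma)} .
\end{equation}
\end{example}

\begin{theorem}\label{thm:universal}
Let $\sigma>0$ be a state in dimension $d\ge2$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, counted with multiplicity. For every $f\in\cF$ and every channel $\cE$,
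\[
\eta_f(\cE,\sigma)\le\frac{1-\lambda_1}{\lambda_1\lambda_2}\,\eta_{\ochi}(\cE,\sigma).
\]
For $f=f_{-1}$ the factor cannot be decreased for any $\sigma$. In particular $K_{f_{-1}}(\lambda)=(1-\lambda)/\lambda^2$.
\end{theorem}
\begin{proof}
Write $K=(1-\lambda_1)/(\lambda_1\lambda_2)$. Let $m\in[0,1)$ be the largest number with $\rho\ge m\sigma$. The state $\tilde\rho=(\rho-m\sigma)/(1-m)$ has a unit vector $v$ in its kernel. Measuring $\kb vv$ gives
\[
\Din\ge\me{v}{\sigma}{v}\,f(m),
\]
so in particular $f(m)<\infty$. Since $\rho'\ge m\sigma'$ and $\rho-\sigma=(1-m)(\tilde\rho-\sigma)$, Item 2 of Lemma~\ref{lem:compare} gives
\[
\Dout\le k(m)\,\eta\,\ochi(\rho\|\sigma)=\eta\,f(m)\,\ochi(\tilde\rho\|\sigma).
\]
It remains to show that $\ochi(\tilde\rho\|\sigma)\le K\me{v}{\sigma}{v}$. As $\tilde\rho^2\le\tilde\rho$, there is a unit eigenvector $\psi\perp v$ of $\tilde\rho$ with $\ochi(\tilde\rho\|\sigma)\le\me{\psi}{\sigma^{-1}}{\psi}-1$. Complete $\psi,v$ to an orthonormal basis. Its squared overlaps with an eigenbasis of $\sigma$ form a doubly stochastic matrix. By Birkhoff's theorem,
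\[
\me{\psi}{\sigma^{-1}}{\psi}-1-K\me{v}{\sigma}{v}
\]
is a convex combination of the numbers $\lambda_i^{-1}-1-K\lambda_j$ with $i\ne j$. Each of these is non-positive, because $(1-\lambda_i)/(\lambda_i\lambda_j)\le K$. This proves the inequality.

For optimality, use Example~\ref{ex:channel} with $\mu=\zeta^{3/2}$ and let $\zeta\downarrow0$. Fix a diagonal state $\rho\ne\sigma$ with positive entries $p_x$. Then
\[
\det\rho'=\mu(p_2+o(1)),\qquad\det\sigma'=\mu(\lambda_2+o(1)),\qquad\|\rho'-\sigma'\|=\zeta(|p_1-\lambda_1|+o(1)).
\]
Recall that $\oD_{f_{-1}}(\rho\|\sigma)=\frac12\ochi(\sigma\|\rho)$. By \eqref{eq:qubit} and \eqref{eq:etaex},
\[
\liminf_{\zeta\downarrow0}\frac{\eta_{f_{-1}}(\cE_{\zeta,\mu},\sigma)}{\eta_{\ochi}(\cE_{\zeta,\mu},\sigma)}\ge\frac{(p_1-\lambda_1)^2}{p_2\big(\sum_x\lambda_x^2/p_x-1\big)}\cdot\frac{\lambda_2}{\lambda_1(1-\lambda_1)} .
\]
Choose $p_2=t^2$ and $p_x=t$ for $x\ge3$, and let $t\downarrow0$. Then $p_1\to1$ and the first denominator tends to $\lambda_2^2$, so the right side tends to $K$. The value of $K_{f_{-1}}(\lambda)$ follows by taking the spectrum $(\lambda,\lambda,1-2\lambda)$.
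\end{proof}

The upper bound used only data processing and agreement with $D_f$ on distributions. It therefore holds for any quantum $f$-divergence with these two properties.

\section{The Transition for R\'enyi's Information Gain}\label{sec:renyi}
We now know that $K_{f_\alpha}(\lambda)$ has order $\lambda^{-1}$ for $0<\alpha<1$ and order $\lambda^{-2}$ for $\alpha=-1$. This section determines what happens in between. Define
\[
\Lambda_\alpha(\lambda):=\begin{cases}\lambda^{\alpha-2}&1<\alpha\le2,\\ \lambda^{-1}/\ln(1/\lambda)&\alpha=1,\\ \lambda^{-1}&-1\le\alpha<1.\end{cases}
\]
Since $M^2/f_\alpha(1/\lambda)\asymp\Lambda_\alpha(\lambda)$, Propositions~\ref{prop:finite} and~\ref{prop:classical} show that this is the optimal order for classical channels.

\begin{theorem}\label{thm:main}
Let $0<\lambda\le1/3$. With constants depending only on $\alpha$:
\begin{enumerate}
\item If $-1/\sqrt2<\alpha\le2$, then $K_{f_\alpha}(\lambda)\asymp\Lambda_\alpha(\lambda)$.
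\item If $\alpha=-1/\sqrt2$, then $\lambda^{-1}\lesssim K_{f_\alpha}(\lambda)\lesssim\lambda^{-1}\ln(1/\lambda)$.
\item If $-1\le\alpha<-1/\sqrt2$, then $K_{f_\alpha}(\lambda)\asymp\lambda^{-(1-2\alpha+1/\alpha)}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:finite} settles $\alpha>0$ and gives the lower bound of order $\lambda^{-1}$ for all $\alpha\le0$. Theorem~\ref{thm:universal} settles $\alpha=-1$. The next three subsections supply the lower bound in Item 3, the upper bound at $\alpha=0$, and the upper bounds for $-1<\alpha<0$.

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
For $\beta\in(1/\sqrt2,1)$, we have $K_{f_{-\beta}}(\lambda)\gtrsim\lambda^{-(1+2\beta-1/\beta)}$.
\end{proposition}
\begin{proof}
The identity channel gives $K_f\ge1$, so it suffices to consider $\lambda\downarrow0$. In Example~\ref{ex:channel} take
\[
\sigma=\operatorname{diag}(\lambda,\lambda,1-2\lambda),\qquad\mu=\zeta=\lambda^{1+1/\beta},\qquad\rho=\tfrac12\operatorname{diag}(1,\zeta,1-\zeta).
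\]
By \eqref{eq:det}, $\det\sigma'\ge\lambda\zeta/3$, and then \eqref{eq:etaex} gives $\eta\le12\zeta$. Since $\lambda^{1+\beta}\zeta^{-\beta}=1$, the three terms of $\Tr[\sigma^{1+\beta}\rho^{-\beta}]$ are bounded. Hence $\Din\lesssim1$.

Again by \eqref{eq:det}, $\det\rho'\le\zeta^2$, so the smaller eigenvalue of $\rho'$ is at most $2\zeta^2$. Both $\rho'$ and $\sigma'$ are real symmetric matrices tending to $\kb00$. Their off-diagonal entries are $\frac12\zeta\sqrt{1-\zeta^2}$ and $\lambda\zeta\sqrt{1-\zeta^2}$. Their leading eigenvectors therefore make angles $(\frac12+o(1))\zeta$ and $o(\zeta)$ with $\ket0$. For small $\lambda$, the lower eigenvector of $\rho'$ thus has squared overlap at least $\zeta^2/16$ with the leading eigenvector of $\sigma'$. The latter has eigenvalue at least $1/2$. Keeping only this term of \eqref{eq:petz} gives
\[
\Dout\ge\frac12\,f_{-\beta}(4\zeta^2)\,\frac{\zeta^2}{16}\gtrsim\zeta^{2-2\beta}.
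\]
Therefore $\eta_{f_{-\beta}}/\eta\gtrsim\zeta^{1-2\beta}=\lambda^{-(1+2\beta-1/\beta)}$.
\end{proof}

\subsection{The Upper Bound at Order Zero}
Let $E_\gamma(\sigma\|\rho):=\Tr(\sigma-\gamma\rho)_+$. This is the maximum of $\Tr[(\sigma-\gamma\rho)T]$ over $0\le T\le I$, so it obeys data processing. Frenkel's formula \cite{Fre,HT} states that
\begin{equation}\label{eq:frenkel}
D(\sigma\|\rho)=\int_1^\infty\Big(\frac{E_\gamma(\sigma\|\rho)}{\gamma}+\frac{E_\gamma(\rho\|\sigma)}{\gamma^2}\Big)\,d\gamma .
\end{equation}
It allows us to follow the proof of Proposition~\ref{prop:classical}.

\begin{proposition}
$K_{f_0}(\lambda)\lesssim\lambda^{-1}$.
\end{proposition}
\begin{proof}
For $\gamma\ge2$, let $P$ project onto the positive eigenspace of $\sigma'-\gamma\rho'$. Then $\Tr[\rho'P]\le\Tr[\sigma'P]/2$, so Lemma~\ref{lem:radius} gives
\[
E_\gamma(\sigma'\|\rho')=\Tr[(\sigma-\gamma\rho)\cE^*(P)]\le6R\,E_\gamma(\sigma\|\rho).
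\]
Hence $\int_2^\infty\gamma^{-1}E_\gamma(\sigma'\|\rho')\,d\gamma\le6R\Din$.

What remains of \eqref{eq:frenkel} after this integral is removed still obeys data processing. On distributions it equals $D_h$, where $h(1)=h'(1)=0$, $h''(t)=t^{-2}$ for $t>1/2$, and $h''(t)=0$ for $t<1/2$. As $h''\le4$, we have $D_h\le2\chi^2$. Using the distributions in Item 2 of Lemma~\ref{lem:compare}, the remainder at $(\rho',\sigma')$ is at most $2\cout$. Now apply \eqref{eq:chiout}.
\end{proof}

\subsection{The Upper Bound at Negative Orders}\label{sec:blocks}
Throughout this subsection $f=f_{-\beta}$ with $0<\beta<1$. Since $\Din<\infty$, both $\rho$ and $\rho'$ are positive definite.

We split $\Dout$ into blocks according to two parameters: the ratio between an eigenvalue of $\rho'$ and one of $\sigma'$, and the angle between the corresponding spectral subspaces. Each block gives two lower bounds on $\Din$. One comes from a measurement and the other from an off-diagonal test operator. The threshold $1/\sqrt2$ appears when the two are balanced.

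\paragraph{Decomposition into Blocks}
For $n\ge0$, let $\Pi_n$ and $\Gamma_n$ be the spectral projections of $\rho'$ and $\sigma'$ for the interval $(2^{-n-1},2^{-n}]$. The eigenvalue ratios belonging to the pair $(\Pi_{n+i},\Gamma_n)$ lie in $(2^{-i-1},2^{-i+1})$. The terms of \eqref{eq:petz} with $i\le1$ sum to at most $k(1/4)\cout$. Hence
\begin{equation}\label{eq:split}
\Dout\lesssim\cout+\sum_{i\ge2}2^{i\beta}\sum_n2^{-n}\|\Pi_{n+i}\Gamma_n\|_2^2 .
\end{equation}
Fix $i\ge2$. For each $n$ take a singular value decomposition $\Pi_{n+i}\Gamma_n=\sum_j\zeta_j\kb{u_j}{v_j}$ with $0<\zeta_j\le1$, and collect the indices for all $n$ into a set $J_i$. Each of the families $(u_j)_{j\in J_i}$ and $(v_j)_{j\in J_i}$ is orthonormal. Define
\[
w_j:=\me{v_j}{\sigma'}{v_j},\qquad s_j:=\me{u_j}{\sigma'}{u_j},\qquad r_j:=\me{u_j}{\rho'}{u_j}.
\]
If $j$ comes from level $n$, then $w_j>2^{-n-1}$ and $r_j\le2^{-n-i}$. Moreover $\Gamma_nu_j=\zeta_jv_j$ and $\Pi_{n+i}v_j=\zeta_ju_j$. As $\Gamma_n$ commutes with $\sigma'$ and $\Pi_{n+i}$ commutes with $\rho'$, we obtain
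\begin{equation}\label{eq:offdiag}
r_j\le2^{1-i}w_j,\qquad\me{v_j}{(\sigma'-\rho')}{u_j}=\zeta_jw_j-\zeta_jr_j\ge\tfrac12\zeta_jw_j .
\end{equation}
The inner sum in \eqref{eq:split} is at most $2\sum_{j\in J_i}\zeta_j^2w_j$.

Consider first the set $G$ of $j\in J_i$ with $r_j>s_j/2$. Put $X=\sum_{j\in G}\zeta_j\kb{u_j}{v_j}$ and $m_i=\sum_{j\in G}\zeta_j^2w_j$. By \eqref{eq:offdiag},
\[
\Tr[(\sigma'-\rho')X]\ge m_i/2,\qquad\Tr[\sigma'XX^*]=\sum_{j\in G}\zeta_j^2s_j\le2^{2-i}m_i .
\]
Then \eqref{eq:CS} gives $m_i\le2^{4-i}\cout$. Since $\beta<1$, these indices contribute $O(\cout)$ to \eqref{eq:split} in total.

For $i\ge2$ and $l\ge0$, the \textit{block with label $(i,l)$} is the set of $j\in J_i$ with $r_j\le s_j/2$ and $2^{-l-1}<\zeta_j\le2^{-l}$. We consider only non-empty blocks. For a given block, let $\tau=2^{-i}$ and $\zeta=2^{-l}$, and let $w,s,r$ be the sums of $w_j,s_j,r_j$ over the block. Set
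\begin{equation}\label{eq:params}
a:=\frac wR,\qquad b:=\frac sR,\qquad\theta:=\frac{\zeta^2a^2}{b},\qquad V:=\frac{\zeta^2a}{\tau^\beta\Din}=\frac{\theta b}{a\,\tau^\beta\Din}.
\end{equation}
The block contributes at most $2\tau^{-\beta}\zeta^2w=2R\Din V$ to the sum in \eqref{eq:split}. Together with \eqref{eq:chiout}, this gives
\begin{equation}\label{eq:reduce}
\Dout\lesssim R\,\Din\Big(1+\sum_{\text{blocks}}V\Big).
\end{equation}

\begin{lemma}\label{lem:block}
Every block satisfies $b\le4$, $\theta\le16$, and
\begin{align}
V&\lesssim\theta\,(b/a)^{1-\beta}\min\{b^{-1/2},\lambda^{-1}\},\label{eq:I}\\
V&\lesssim(a+\sqrt a)^{\beta}\min\{1,b/a\}^{1-\beta}.\label{eq:II}
\end{align}
\end{lemma}
\begin{proof}
Let $U=\sum_j\kb{u_j}{v_j}$, summed over the block. Then $P=UU^*$ and $F=U^*U$ are projections, with
\[
\Tr[\sigma'P]=s,\qquad\Tr[\sigma'F]=w,\qquad\Tr[\rho'P]=r\le\min\{s/2,\,2\tau w\}.
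\]
Put $N=\cE^*(P)$. Lemma~\ref{lem:radius} gives $b\le4$ and
\begin{equation}\label{eq:norms}
\|N\|/s\le\min\{3b^{-1/2},\lambda^{-1}\},\qquad\|\cE^*(F)\|\le R(a+\sqrt a).
\end{equation}
By \eqref{eq:offdiag}, and by \eqref{eq:radius} with $\omega=\rho$,
\begin{equation}\label{eq:c}
\frac{\zeta w}{4}\le\frac12\sum_j\zeta_jw_j=\frac12\Tr[\sigma'U]\le\Tr[(\sigma'-\rho')U]\le R\sqrt{\min\{a,b\}} .
\end{equation}
In particular $\theta\le16$.

For \eqref{eq:I}, measure the input with the effect $N/\|N\|$. As $r/s\le1/2$, data processing gives
\[
\Din\ge\frac{s}{\|N\|}\,f(r/s)\gtrsim\frac{s}{\|N\|}\Big(\frac{b}{a\tau}\Big)^{\beta}.
\]
Substituting this into \eqref{eq:params} and using \eqref{eq:norms} proves \eqref{eq:I}.

For \eqref{eq:II}, let $Y=\cE^*(U)$. By \eqref{eq:radius} and \eqref{eq:c}, $|\Tr[\omega Y]|\le3R\sqrt{\min\{a,b\}}$ for every state $\omega$. The operator norm is at most twice the numerical radius, so $\|Y\|\le6R\sqrt{\min\{a,b\}}$. Complete positivity of $\cE^*$ gives
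\[
\begin{pmatrix}P&U\\U^*&F\end{pmatrix}=\begin{pmatrix}U\\F\end{pmatrix}\begin{pmatrix}U\\F\end{pmatrix}^{*}\ge0
\quad\Longrightarrow\quad
\begin{pmatrix}N&Y\\Y^*&\cE^*(F)\end{pmatrix}\ge0 .
\]
Thus $YY^*\le\|\cE^*(F)\|\,N$, and so $\Tr[\rho YY^*]\le r\|\cE^*(F)\|\le2\tau R^2a(a+\sqrt a)$. Finally, $\Tr[(\sigma-\rho)Y]\ge\zeta Ra/4$ by \eqref{eq:c}. Insert these three estimates into Lemma~\ref{lem:test}. The powers of $R$ cancel, leaving
\[
\zeta^2a^2\lesssim\Din\,\tau^\beta a^\beta(a+\sqrt a)^\beta\min\{a,b\}^{1-\beta}.
\]
Dividing by $a\tau^\beta\Din$ proves \eqref{eq:II}.
\end{proof}

\paragraph{Summing over Blocks}
The number of blocks is not bounded in terms of $\lambda$. However, only a few labels can come close to saturating Lemma~\ref{lem:block}. To each block associate the point $z=(\ln a,\ln b,\ln\theta)\in\mathbb R^3$.

\begin{lemma}\label{lem:sum}
Let $C,\delta>0$ depend only on $\beta$. Let $V_*>0$, and let $S\subset\mathbb R^3$ be a segment of length $\ell\ge0$. If every block in some family satisfies $V\le CV_*e^{-\delta\operatorname{dist}(z,S)}$, then the sum of $V$ over that family is $O((1+\ell)V_*)$.
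\end{lemma}
\begin{proof}
By \eqref{eq:params}, $\zeta^2=\theta b/a^2$ and $\tau^\beta=\theta b/(aV\Din)$. The label $(i,l)$ is therefore the image of $(z,\ln V)$ under an affine map. This map is the same for all blocks, and its linear part depends only on $\beta$.

Fix an integer $n\ge0$ and consider the blocks of the family with $e^{-n-1}<V/(CV_*)\le e^{-n}$. They satisfy $\operatorname{dist}(z,S)\le(n+1)/\delta$. Their labels are thus distinct lattice points within distance $O(n+1)$ of a planar segment of length $O(\ell)$. There are $O((n+1)^2(1+\ell))$ such points. Multiplying by $CV_*e^{-n}$ and summing over $n$ completes the proof.
\end{proof}

We will use one special case several times. Suppose each block of a family has $V$ at most a constant times a fixed product of positive powers of $\theta$, $b$ and $\min\{a,1/a\}$. These three quantities are bounded above, so Lemma~\ref{lem:sum} applies with $S=\{0\}$ and $V_*=1$. The family then contributes $O(1)$.

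\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the upper bounds for $\alpha=-\beta\in(-1,0)$ remain. Recall that $R=\eta/\lambda$. By \eqref{eq:reduce}, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_{\text{blocks}}V\lesssim\begin{cases}1&\beta<1/\sqrt2,\\ \ln(1/\lambda)&\beta=1/\sqrt2,\\ \lambda^{1/\beta-2\beta}&\beta>1/\sqrt2.\end{cases}
\end{equation}

\textit{Blocks with $a\le1$.} Let $\delta_0=\min\{\beta/2,1-\beta\}$. Then \eqref{eq:II} gives $V\lesssim\min\{a,b\}^{\delta_0}\le(ab)^{\delta_0/2}$, and \eqref{eq:I} gives $V\lesssim\theta/(ab)$. A geometric mean with small positive weight on the second bound is a product of positive powers of $\theta$, $a$ and $b$. These blocks contribute $O(1)$ for every $\beta\in(0,1)$.

For the blocks with $a>1$, Lemma~\ref{lem:block} gives $V\lesssim\min\{V_1,V_2,V_3\}$, where
\[
V_1=\theta\,a^{\beta-1}b^{1/2-\beta},\qquad V_2=\lambda^{-1}\theta\,a^{\beta-1}b^{1-\beta},\qquad V_3=a^{2\beta-1}b^{1-\beta}.
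\]

\textit{Blocks with $a>1$, when $\beta<1/\sqrt2$.} We have
\[
V_1^{\sqrt2-1}\,V_3^{1-\beta}=\theta^{\sqrt2-1}\,a^{-(1-\beta)(\sqrt2-2\beta)}\,b^{(1-\beta)^2+(\sqrt2-1)(1/2-\beta)} .
\]
The exponent of $b$ is strictly decreasing in $\beta\in(0,1)$ and vanishes at $\beta=1/\sqrt2$. The right side is thus a product of positive powers of $\theta$, $1/a$ and $b$. These blocks contribute $O(1)$.

\textit{Blocks with $a>1$, when $\beta\ge1/\sqrt2$.} Let $V_*=\lambda^{1/\beta-2\beta}$. The powers of $a$ and $b$ cancel in the identity
\begin{equation}\label{eq:identity}
V_1^{2\beta(1-\beta)}\,V_2^{2\beta^2-1}\,V_3^{1-\beta}=\theta^{2\beta-1}\,V_*^{\beta}.
\end{equation}
The exponents on the left are non-negative and sum to $\beta$. Hence $V\le CV_*$ for some $C$ depending only on $\beta$.

Put $L=1+\ln(CV_*/V)$, $y_t=\ln(V_t/V_*)$ for $t=1,2,3$, and $y_4=-\ln\theta$. Each $y_t$ is at least $-O(L)$, and \eqref{eq:identity} reads
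\begin{equation}\label{eq:linear}
2\beta(1-\beta)\,y_1+(2\beta^2-1)\,y_2+(1-\beta)\,y_3+(2\beta-1)\,y_4=0 .
\end{equation}
Therefore $|y_t|=O(L)$ whenever the coefficient of $y_t$ is positive. All four affine functions $y_t$ of $z$ vanish at the point $z_*$ given by $(a,b,\theta)=(\lambda^{-1/\beta},\lambda^2,1)$. Note also that $y_2-y_1=\ln(\sqrt b/\lambda)$.

If $\beta>1/\sqrt2$, all coefficients in \eqref{eq:linear} are positive. Now $y_4$ determines $\theta$, $y_2-y_1$ determines $b$, and $y_3$ then determines $a$. So $|z-z_*|=O(L)$. By the definition of $L$, this is the hypothesis of Lemma~\ref{lem:sum} with $S=\{z_*\}$. These blocks contribute $O(V_*)$.

If $\beta=1/\sqrt2$, then $V_*=1$ and $y_1,y_3,y_4$ are $O(L)$ in absolute value. From $y_2-y_1\ge-O(L)$ and $b\le4$ we get $2\ln\lambda-O(L)\le\ln b\le\ln4$. The line $y_3=y_4=0$ passes through $0$ and $z_*$. Hence $z$ is within distance $O(L)$ of the segment joining these points, which has length $O(\ln(1/\lambda))$. By Lemma~\ref{lem:sum} these blocks contribute $O(\ln(1/\lambda))$. This proves \eqref{eq:goal}.
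\end{proof}

Up to constants, the point $z_*$ describes the channel of Proposition~\ref{prop:lower}. We do not know whether the logarithm at $\alpha=-1/\sqrt2$ is necessary.

\section{Quantum Markov Chains}\label{sec:markov}
In Proposition~\ref{prop:lower}, the output $\cE(\sigma)$ has an eigenvalue much smaller than $\lambda$. The following theorem shows that this is unavoidable. In particular, the transition does not occur when the reference state is a stationary state of the channel.

\begin{theorem}\label{thm:markov}
Let $\alpha\in[-1,2]$ and $0<\lambda\le1/3$. Suppose $\sigma\ge\lambda I$ and every non-zero eigenvalue of $\cE(\sigma)$ is at least $\lambda$. Then $\eta_{f_\alpha}(\cE,\sigma)\lesssim\Lambda_\alpha(\lambda)\,\eta_{\ochi}(\cE,\sigma)$. In particular, if $\cE(\pi)=\pi\ge\lambda I$, then
\begin{equation}\label{eq:markov}
\eta_{f_\alpha}(\cE^n,\pi)\lesssim\Lambda_\alpha(\lambda)\,\eta_{\ochi}(\cE,\pi)^n\qquad\text{for all }n\ge1 .
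\end{equation}
The order of the prefactor is optimal, already for $n=1$ and classical chains on three states.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:finite} gives optimality. Inequality \eqref{eq:markov} follows by applying the first claim to $\cE^n$, since $\eta_{\ochi}(\cE^n,\pi)\le\eta_{\ochi}(\cE,\pi)^n$. For $\alpha\ge0$ the first claim is part of Theorem~\ref{thm:main}. So let $\alpha=-\beta$ with $0<\beta\le1$. We may assume $\eta\le\lambda/4$, as otherwise $\eta_f\le1\le4R$.

We first improve the measurement estimate of Lemma~\ref{lem:block}. Let $P\ne0$ be a projection on the output space, and put $N=\cE^*(P)$, $s=\Tr[\sigma'P]$ and $r=\Tr[\rho'P]$. We claim that if $r\le s/2$, then
\begin{equation}\label{eq:improved}
1\lesssim\Din\,(r/s)^\beta\,(\|N\|/s)^{1-\beta}.
\end{equation}
Consider the state $\xi=\sigma^{1/2}N\sigma^{1/2}/s$. For a projection $A$ on the input space, the Hermitian operator $\Delta=\sigma^{1/2}(A-\Tr[\sigma A]I)\sigma^{1/2}$ is traceless, and $\Tr[\sigma^{-1}\Delta^2]=\Tr[\sigma A](1-\Tr[\sigma A])\le1/4$. Since $\sigma+t\Delta$ is a state for small $t$, we have $\Tr[\sigma'^{-1}\cE(\Delta)^2]\le\eta/4$. By \eqref{eq:CS} and $s\ge\lambda$,
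\[
|\Tr[(\xi-\sigma)A]|=\frac{|\Tr[\cE(\Delta)P]|}{s}\le\frac12\sqrt{\frac\eta s}\le\frac14 .
\]
Thus $\frac12\|\xi-\sigma\|_1\le1/4$. The Fuchs--van de Graaf inequality \cite{FvG} states that $\|\xi^{1/2}\sigma^{1/2}\|_1\ge1-\frac12\|\xi-\sigma\|_1$. Its left side equals $\|\sigma(N/s)^{1/2}\|_1$. Hence there is a unitary $Z$ such that $Y=(N/s)^{1/2}Z$ satisfies $\Tr[\sigma Y]\ge3/4$. On the other hand,
\[
|\Tr[\rho Y]|^2\le\Tr[\rho YY^*]=r/s\le1/2 .
\]
So $|\Tr[(\sigma-\rho)Y]|\ge3/4-1/\sqrt2>0$, and Lemma~\ref{lem:test} gives \eqref{eq:improved}.

Suppose $\beta<1$. Apply \eqref{eq:improved} to the projection $P$ of a block from Section~\ref{sec:blocks}. With $r/s\le2\tau a/b$ and \eqref{eq:norms}, this gives $V\lesssim\theta\,(\sqrt b/a)^{1-\beta}$. The blocks with $a>1$ therefore contribute $O(1)$. We have already shown this for the blocks with $a\le1$, so \eqref{eq:reduce} gives $\Dout\lesssim R\Din$.

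Suppose $\beta=1$, and let $m>0$ be the largest number with $\rho'\ge m\sigma'$. By Item 2 of Lemma~\ref{lem:compare}, $\Dout\le\cout/(2m)$. If $m>1/2$, apply \eqref{eq:chiout}. Otherwise let $P$ project onto a vector in the kernel of $\rho'-m\sigma'$. Then $r/s=m$, and \eqref{eq:improved} gives $1/m\lesssim\Din$. As $\cout\le R$, we again obtain $\Dout\lesssim R\Din$.
\end{proof}

\end{document}
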